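# Graph-Independent Node Gains for Adaptive Observers over Directed Graphs: The Cost of a Real Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive distributed observer of Wang, Zhang and Chen handles a directed graph through node gains $D$ that give the scaled grounded Laplacian $DH$ a real spectrum. These gains are computed from the whole graph. This paper studies how large the ratio $\kappa$ of the largest to the smallest gain must be when the gains are chosen with no knowledge of the graph. For one set of gains to serve all leader-rooted unweighted digraphs with $N$ followers and in-degree at most $\Delta$, where $3\le\Delta\le N$, it is necessary and sufficient that $\ln\kappa=(\frac12+o(1))N^2\ln\Delta$. One third of this is still necessary if the eigenvalues need only lie within $20^\circ$ of the real axis. No fixed gains serve all weighted digraphs. However, independent random gains succeed on any given leader-rooted weighted digraph with probability $1-\eta$ and $\ln\kappa=O(N^{3/2}/\sqrt\eta)$. If the spectrum must stay real under gain errors of a fixed relative size, the optimal order of $\ln\kappa$ among all randomized graph-independent designs for weighted digraphs is $N^2/\eta$, for $\eta\le1/8$.

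## I. INTRODUCTION

In cooperative tracking of multi-agent systems (MASs), most followers cannot measure the leader and must reconstruct its state from their neighbors. The distributed observer of [2] does this when every follower knows the leader's model. The observer of [3] needs the model only at the leader's children. For a leader whose frequencies are known to nobody, an observer that exchanges only state estimates was developed for undirected graphs in [4] and for acyclic graphs in [5].

Wang, Zhang and Chen [1] carried this observer to general directed graphs. Their key step is to multiply the local error of follower $i$ by a gain $d_i$, chosen so that $DH$ has real, positive and distinct eigenvalues [1, Lemma 4]. Here $D=\operatorname{diag}(d_i)$ and $H$ is the grounded Laplacian. The matrix $DH$ is then symmetrizable, and Lyapunov arguments for undirected graphs become available. A real spectrum is also exactly what the observer needs in order to be locally stable at every leader amplitude (Lemma 3 below).

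The gains in [1] come from the theorem of Fisher and Fuller [6] and depend on the entire graph. They may therefore cease to work when the graph changes. In the network simulated in [1], the loss of one link already produces nonreal eigenvalues (Section V). It is natural to ask whether [1, Lemma 4] can be improved so that $D$ does not depend on the graph, and at what cost.

The earlier work known to us does not answer this question. The scaling theorems [6], [7] and the multiplicative inverse eigenvalue problem [8] concern one given matrix. Node weights are optimized in [9] for a given undirected graph. It is shown in [10], [11] that a feedback common to all agents may fail on suitable directed graphs, for example on long rings of double integrators. Those obstructions do not cover gains that differ widely between nodes.

This paper gives lower bounds for graph-independent gains, together with designs that attain them in two settings. The cost is measured by the spread $\kappa(D)=\max_i d_i/\min_i d_i$. The contributions are the following.

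1. For leader-rooted unweighted digraphs of in-degree at most $\Delta$, $3\le\Delta\le N$, the optimal spread is $\Delta^{(1/2+o(1))N^2}$. A plain separation of time scales attains it. Even confining the spectrum to the sector $|\arg\lambda|\le\pi/9$ requires spread $\Delta^{(1/6-o(1))N^2}$.
2. A probabilistic Fisher–Fuller theorem is proved for nonsingular $M$-matrices. If the numbers $\ln d_i$ are independent and uniform on $[0,R]$, the spectrum is real and simple except with probability at most $32\pi N^3/R^2$. The bound does not depend on the edge weights, and the followers need neither labels nor communication to draw their gains.
3. If a fixed relative error in the gains must be tolerated, then $R=\Theta(N^2/\eta)$ is necessary and sufficient for failure probability $\eta\le1/8$ on weighted digraphs. The lower bound allows labels and shared randomness.

With zero tolerance and $\eta=1/2$, we place the optimal $R$ only between the orders $N^{1/2}$ and $N^{3/2}$.

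Several ideas are borrowed. The deterministic design follows the time-scale separation of [6]. The lower bound encodes a real number digit by digit in a random walk, in the spirit of Knuth and Yao [14]. The random set in Section IV is the root set of a random spanning forest, whose size is related to the spectrum in [15]. Averaging over one gain at a time is modeled on the eigenvalue counting estimates of Minami [16] and of Combes, Germinet and Klein [17] for self-adjoint operators.

Section II fixes the setting. Sections III and IV treat deterministic and randomized gains, respectively. Section V gives an example, and Section VI concludes.

## II. Preliminaries and problem formulation

### A. Notations

For a square matrix $H$ and an index set $U$, $H[U]$ is the principal submatrix on $U$, and $U^c$ is the complement of $U$. The empty matrix has determinant 1. The notation $H\succeq0$ means that all entries are nonnegative, and $\|\cdot\|_\infty$ is the maximum absolute row sum. The imaginary unit is $\mathrm j$, and Lebesgue measure is $\operatorname{Leb}$.

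The matrix $D=\operatorname{diag}(d_1,\dots,d_N)$ always has positive diagonal entries. We write $\tau_i=1/d_i$, $T=D^{-1}$ and $\tau^U=\prod_{i\in U}\tau_i$.

### B. Graph theory

The leader is node $0$ and the followers are $1,\dots,N$. Follower $i$ *listens to* node $j\ne i$ if $a_{ij}>0$, in which case there is an edge from $j$ to $i$. As in [1], $a_{i0}\in\{0,1\}$. The graph is *unweighted* if every $a_{ij}$ is $0$ or $1$. The grounded Laplacian is defined by
$$
(Hu)_i=\sum_{j=0}^N a_{ij}(u_i-u_j),\qquad u_0=0. \tag{1}
$$
All graphs below satisfy the standing assumption of [1].

**Assumption 1.** Every follower is reachable from the leader by a directed path.

Under this assumption, $H$ is a nonsingular $M$-matrix. Let $\mathbb G(N,\Delta)$ be the class of unweighted graphs that satisfy Assumption 1 and in which each follower listens to at most $\Delta$ nodes, the leader included. The class $\mathbb G(N,N)$ consists of all leader-rooted graphs obtainable from the complete graph by link failures.

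### C. Matrix theory

A number $\lambda$ is an eigenvalue of $DH$ if and only if $(H-\lambda T)u=0$ for some $u\ne0$. Moreover,
$$
\det(H+sT)=\sum_{U}s^{|U|}\tau^U\det H[U^c]. \tag{2}
$$

**Lemma 1** [18]. A nonsingular $M$-matrix $H$ has positive principal minors and satisfies $H^{-1}\succeq0$. Its principal submatrices, its Schur complements, and its sums with nonnegative diagonal matrices are nonsingular $M$-matrices.

By Schur's formula, it follows that $\det H[U\cup\{i\}]\le h_{ii}\det H[U]$ for $i\notin U$.

**Lemma 2** [13]. Let $c_0,\dots,c_N>0$ satisfy $c_k^2>4c_{k-1}c_{k+1}$ for $1\le k<N$. Then $\sum_k c_ks^k$ has $N$ distinct real roots.

### D. Problem formulation

The state and frequency observer of [1] decouples over the tones of the leader. Identify the two coordinates $(v_1,v_2)$ of one tone with $v=v_1-\mathrm jv_2$. The leader is then $\dot v=\mathrm j\omega v$, with amplitude $A=|v|>0$, and the observer is
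$$
\dot{\hat\eta}_i=\mathrm j\hat\omega_i\hat\eta_i+\mu_1d_ie_i,\qquad
\dot{\hat\omega}_i=\mu_2d_i\operatorname{Im}(\hat\eta_i^*e_i), \tag{3}
$$
where $e_i=\sum_{j=0}^Na_{ij}(\hat\eta_j-\hat\eta_i)$ and $\hat\eta_0=v$. The next lemma is the familiar criterion for second-order consensus [12], applied to (3).

**Lemma 3.** Fix $\mu_1,\mu_2>0$. If $DH$ has a real spectrum, the solution $\hat\eta_i=v$, $\hat\omega_i=\omega$ is locally exponentially stable for every $A>0$. Otherwise it is unstable for all sufficiently large $A$.

*Proof.* In the variables $z_i=\hat\eta_i/v$ and $w_i=\hat\omega_i-\omega$, system (3) is autonomous. With $z=\mathbf 1+\alpha+\mathrm j\beta$, its linearization is
$$
\dot\alpha=-\mu_1DH\alpha,\qquad \dot\beta=w-\mu_1DH\beta,\qquad \dot w=-\mu_2A^2DH\beta .
$$
Each eigenvalue $\lambda$ of $DH$ has $\operatorname{Re}\lambda>0$. It contributes the pole $-\mu_1\lambda$ and the roots of
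$$
s^2+\mu_1\lambda s+\mu_2A^2\lambda . \tag{4}
$$
For real $\lambda$, this polynomial is Hurwitz. For nonreal $\lambda$, its roots divided by $A$ tend to $\pm\mathrm j\sqrt{\mu_2\lambda}$ as $A\to\infty$, and one of these limits has positive real part. ∎

**Definition 1.** Let $\delta\ge0$. The matrix $D$ is *$\delta$-admissible* for a graph if $D'H$ has a real spectrum for every diagonal $D'$ with $d_i\le d_i'\le e^\delta d_i$. It is *admissible* if it is $0$-admissible.

**Problem 1.** Find the infimum $\kappa^*(N,\Delta)$ of $\kappa(D)$ over all $D$ that are admissible for every graph in $\mathbb G(N,\Delta)$.

A *randomized design of range* $R>0$ is a probability law on $D$ with $\kappa(D)\le e^R$ almost surely. The law does not depend on the graph, but the gains may be correlated and may have different distributions.

**Problem 2.** Find the infimum $R^*(N,\delta,\eta)$ of the ranges of randomized designs that, for each fixed weighted graph, are $\delta$-admissible with probability at least $1-\eta$.

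**Remark 1.** The designs below also make the eigenvalues distinct, so they provide the matrix $D$ required by [1, Lemma 4]. The threshold on $\mu_1$ in the semi-global theorems of [1] still depends on the graph. The lower bounds below concern gains that use no information about the graph. They do not exclude stability for a bounded set of amplitudes with a sufficiently large $\mu_1$.

## III. Deterministic gain design and analysis

### A. Gain design

Let the gains satisfy
$$
d_{k+1}\ge16\,\Delta^{N-k}d_k,\qquad k=1,\dots,N-1. \tag{5}
$$

**Theorem 1.** Under (5), $DH$ has real, positive and distinct eigenvalues for every graph in $\mathbb G(N,\Delta)$. Hence $\kappa^*(N,\Delta)\le16^{N-1}\Delta^{N(N-1)/2}$.

*Proof.* By Lemma 1, every principal minor of order $n$ is an integer in $[1,\Delta^n]$. Let $c_k$ be the coefficient of $s^k$ in (2). Put $[k]=\{1,\dots,k\}$, $\gamma_k=\det H[[k]^c]$ and $\theta_k=\tau_{k+1}/\tau_k$.

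Let $1\le k<N$. Every other set of size $k$ is obtained from $[k]$ by exchanging $r\ge1$ elements. Therefore
$$
\sum_{|U|=k,\;U\ne[k]}\frac{\tau^U}{\tau^{[k]}}
\le\sum_{r\ge1}\Big(\sum_{i\le k}\tau_i^{-1}\sum_{j>k}\tau_j\Big)^r
\le\sum_{r\ge1}(4\theta_k)^r\le8\theta_k .
$$
Since $8\theta_k\Delta^{N-k}\le\frac12\le\frac12\gamma_k$, we obtain
$$
\tau^{[k]}\gamma_k\le c_k\le\tfrac32\tau^{[k]}\gamma_k .
$$
This also holds for $k=0$ and $k=N$. Using $\gamma_{k-1}\le\Delta\gamma_k$, $\gamma_{k+1}\le\Delta^{N-k-1}$ and $\gamma_k\ge1$ gives
$$
\frac{c_{k-1}c_{k+1}}{c_k^2}\le\frac94\,\theta_k\Delta^{N-k}\le\frac9{64}<\frac14 .
$$
By Lemma 2, (2) has $N$ distinct real roots. They are negative because the coefficients are positive. ∎

### B. Some technical lemmas

To show that (5) is essentially optimal, we build graphs in which a follower is slowed down until it resonates with another one. The first lemma does this with unit weights. Its ladder has $J$ rungs, which provide a slowdown of up to about $M^J$ and, at the same time, a relative precision of about $M^{-J}$.

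**Lemma 4.** Let $M\ge3$ and $J\ge2$ be integers, and let $1\le\nu\le M^J/2$. Let $b\ne c$ be followers, and let $\mathcal U$ be a set of $J+2M+1$ other followers with smallest gain $d_{\mathcal U}$. One can choose the unit-weight edges into $\mathcal U\cup\{b\}$, called a *ladder from $c$ to $b$*, so that the following hold.

1. Each node of $\mathcal U\cup\{b\}$ listens to at most $M$ nodes, all in $\mathcal U\cup\{b,c\}$, and is reachable from $c$.
2. For $|\lambda|\le d_{\mathcal U}/(2N^2)$, the rows of $(H-\lambda T)u=0$ indexed by $\mathcal U$ determine $u$ on $\mathcal U$ uniquely from $u_b$ and $u_c$. Row $b$ is then equivalent to
$$
\big(1-\lambda\nu\tau_b+\varepsilon(\lambda)\big)u_b=\big(1+\varepsilon'(\lambda)\big)u_c, \tag{6}
$$
where $\varepsilon$ and $\varepsilon'$ are analytic functions with
$$
|\varepsilon(\lambda)|,\ |\varepsilon'(\lambda)|\le2M^{1-J}+2\nu N^2|\lambda|/d_{\mathcal U}. \tag{7}
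$$

*Proof.* See Appendix A. ∎

The second lemma says that two resonant nodes in a loop with a third, slower node produce a nonreal eigenvalue. It also gives the precision that is needed.

**Lemma 5.** There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $\rho\ge1$, and let $\varepsilon_1,\dots,\varepsilon_4$ be analytic on $|z|<3$ with moduli at most $\varepsilon_0\rho^{-1/2}$. Then
$$
(2-\rho z)(1-z+\varepsilon_1)(1-z+\varepsilon_2)=(1+\varepsilon_3)(1+\varepsilon_4) \tag{8}
$$
has a nonreal solution in $|z|<3$. If $\rho=1$, it has one with $|\arg z|>\pi/9$.

*Proof.* See Appendix B. ∎

### C. Lower bound analysis

**Theorem 2.** There is an absolute constant $C$ such that the following hold for all sufficiently large $N$ and all integers $3\le\Delta\le N$, with $\epsilon_N=C\ln\ln N/\ln N$.

1. If, for every graph in $\mathbb G(N,\Delta)$, all eigenvalues of $DH$ satisfy $|\arg\lambda|\le\pi/9$, then $\ln\kappa(D)\ge(\frac16-\epsilon_N)N^2\ln\Delta$.
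2. If $D$ is admissible for every graph in $\mathbb G(N,\Delta)$, then $\ln\kappa(D)\ge(\frac12-\epsilon_N)N^2\ln\Delta$.

Together with Theorem 1, this gives
$$
\ln\kappa^*(N,\Delta)=\big(\tfrac12+o(1)\big)N^2\ln\Delta,
$$
uniformly in $\Delta$.

*Proof.* Relabel the followers so that $d_1\le\dots\le d_N$. Let $g_k=\ln(d_{k+1}/d_k)$, so that $\ln\kappa(D)=\sum_kg_k$. Set
$$
m=\lceil N/\ln N\rceil,\qquad M=\min\{\Delta,m\},\qquad g_*=\ln(1+\varepsilon_0/3).
$$
Fix an integer $J_0\ge2$ with $2\cdot3^{1-J_0}\le\varepsilon_0/2$. Note that $\ln M\ge(1-\ln\ln N/\ln N)\ln\Delta$.

A *loop* on the followers $(i,j,l)$ has the following edges: $i$ listens to the leader and to $j$, $j$ listens to $l$, and $l$ listens to $i$. Either of the last two edges may be replaced by a ladder. Every unused follower listens only to the leader, and eigenvectors are set to zero there. All resulting graphs belong to $\mathbb G(N,\Delta)$. Steps 1 and 2 use only the hypothesis of part 1, which is implied by that of part 2.

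*Step 1: no ladder.* Suppose three gains lie within a factor $e^{g_*}$ of each other. Put a loop on them, in any order, and let $z=\lambda\tau_i$. The characteristic equation of the loop is (8) with
$$
\rho=1,\qquad \varepsilon_1=z(1-\tau_j/\tau_i),\qquad \varepsilon_2=z(1-\tau_l/\tau_i),\qquad \varepsilon_3=\varepsilon_4=0 .
$$
Lemma 5 gives an eigenvalue with $|\arg\lambda|>\pi/9$. Hence
$$
g_{k-1}+g_k\ge g_*,\qquad 2\le k<N. \tag{9}
$$

*Step 2: two ladders.* We claim that
$$
2g_{k-1}+g_k\ge(N-6m-k)\ln M,\qquad 2\le k\le N-6m. \tag{10}
$$
Suppose this fails for some $k$. Take the loop on $(k-1,k,k+1)$. Insert a ladder to $k$ with $\nu_1=e^{g_{k-1}}$, and a ladder to $k+1$ with $\nu_2=e^{g_{k-1}+g_k}$. Give them lengths $J_i=\lceil\ln\nu_i/\ln M\rceil+J_0$. The number of additional followers needed is
$$
J_1+J_2+4M+2<N-k-2m+2J_0+4\le N-k-m .
$$
They can therefore be taken from $\{k+m+1,\dots,N\}$.

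Let $z=\lambda\tau_{k-1}$. Since $\nu_1\tau_k=\nu_2\tau_{k+1}=\tau_{k-1}$, equation (6) turns the characteristic equation of the loop into (8) with $\rho=1$. By (9),
$$
d_{k+m+1}/d_{k+1}\ge e^{g_*\lfloor m/2\rfloor}\ge N^3 .
$$
Thus Lemma 4 applies on $|z|<3$, and the errors (7) are at most $\varepsilon_0/2+6/N\le\varepsilon_0$. Lemma 5 now contradicts the hypothesis, which proves (10).

Summing (10) over $k$ yields $3\ln\kappa(D)\ge\binom{N-6m-1}{2}\ln M$. This proves part 1.

*Step 3: one ladder.* Assume the hypothesis of part 2. Put $n=N-8m$ and $\ell_k=(n-k)\ln M$. We claim that
$$
g_k\ge\ell_k\quad\text{or}\quad g_{k-1}\ge2\ell_k,\qquad 2\le k\le n. \tag{11}
$$
Suppose both inequalities fail. Take the loop on $(k-1,k,k+1)$ with a single ladder, to $k+1$, having $\nu=e^{g_k}$ and $J=n-k+J_0$. Then $\nu\le M^J/2$ and $J+2M+1\le N-k-m$. So the ladder again fits in $\{k+m+1,\dots,N\}$.

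With $z=\lambda\tau_k$, the characteristic equation is (8) with $\varepsilon_1=\varepsilon_3=0$ and $\rho=e^{g_{k-1}}$. Moreover, $\rho^{-1/2}>M^{-(n-k)}$. The first term of (7) is therefore at most $\frac12\varepsilon_0\rho^{-1/2}$.

To bound the second term, sum (10) over the indices $k+2,\dots,k+m$. All of them are at most $N-7m$, so
$$
3\ln(d_{k+m+1}/d_{k+1})\ge(m-1)m\ln M\ge6N\ln M .
$$
Hence Lemma 4 applies on $|z|<3$, and the second term of (7) is at most
$$
6N^2M^{-2N}\le\tfrac12\varepsilon_0\rho^{-1/2}.
$$
Lemma 5 gives a nonreal eigenvalue. This contradiction proves (11).

Write $y_+=\max\{y,0\}$. By (11) and $\ell_{k-1}=\ell_k+\ln M$,
$$
\ell_k\le\min\{g_k,\ell_k\}+(g_{k-1}-\ell_{k-1})_++\ln M .
$$
Sum this over $2\le k\le n$ and use $\min\{g,\ell\}+(g-\ell)_+=g$. The result is
$$
\ln\kappa(D)\ge\Big(\tbinom{n-1}{2}-n\Big)\ln M,
$$
which proves part 2. ∎

**Remark 2.** For weighted graphs and $N\ge3$, no fixed $D$ is admissible for all graphs. Indeed, take $a_{10}=a_{12}=1$, $a_{23}=d_1/d_2$ and $a_{31}=d_1/d_3$, and let the other followers listen to the leader. This gives (8) with $\rho=1$ and no error terms.

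## IV. Randomized gain design and analysis

### A. Gain design

Let each follower set
$$
d_i=e^{-x_i},\qquad x_1,\dots,x_N\ \text{independent and uniform on }[0,R]. \tag{12}
$$
Probability and expectation over $x$ are denoted by $\mathbb P$ and $\mathbb E$.

To locate the eigenvalues, we use a second source of randomness. Let $H$ be a nonsingular $M$-matrix of order $n$. Fix $x\in\mathbb R^n$ and $t\in\mathbb R$, and let $T=\operatorname{diag}(e^{x_i})$. By (2), the formula
$$
\Pr(\mathcal S=U)=\frac{\det H[U^c]\,\prod_{i\in U}e^{t+x_i}}{\det(H+e^tT)} \tag{13}
$$
defines a random set $\mathcal S$. Let $X=|\mathcal S|$, and write $\langle\cdot\rangle$ for the average under (13).

Denote the mean and variance of $X$ by $F(t,x)$ and $\sigma^2(t,x)$. Let $F_{i0},\sigma_{i0}^2$ be the mean and variance conditioned on $i\notin\mathcal S$, and let $F_{i1},\sigma_{i1}^2$ be those conditioned on $i\in\mathcal S$. Finally, let
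$$
\beta(y)=\{y\}(1-\{y\})=\tfrac14-\operatorname{dist}\big(y,\mathbb Z+\tfrac12\big)^2,
$$
where $\{y\}$ is the fractional part of $y$.

### B. Some technical lemmas

**Lemma 6.** The following properties hold.

1. $\partial_tF=\sum_i\partial_{x_i}F=\sigma^2>0$, and $F$ increases from $0$ to $n$ as $t$ runs over $\mathbb R$.
2. For $c\in\{0,1\}$, the functions $F_{ic}-c$ and $\sigma_{ic}^2$ do not depend on $x_i$. They are the mean and variance associated with a nonsingular $M$-matrix $H^{ic}$ of order $n-1$, which depends only on $H$, $i$ and $c$.
3. $0<F_{i1}-F_{i0}\le1$, and $F$ increases strictly from $F_{i0}$ to $F_{i1}$ as $x_i$ runs over $\mathbb R$.
4. $\beta(F)\le\sigma^2\le\max_c\sigma_{ic}^2+(F-F_{i0})(F_{i1}-F)$.
5. $\int_{\mathbb R}\sigma\,dt\le\pi n$.

*Proof.* See Appendix C. ∎

In the next two lemmas, $H$ has order $N$. The first one reduces realness of the spectrum to a variance bound.

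**Lemma 7.** Suppose that for each $k=1,\dots,N-1$ there is a $t$ with $\langle(X-k)^2\rangle<\frac12$. Then $DH$ has $N$ distinct positive eigenvalues.

*Proof.* At such a $t$, we have $\Pr(X=k)>\frac12$. The same holds for $k=0$ and $k=N$ when $t$ is very negative and very positive, respectively. These $N+1$ values of $t$ increase with $k$, because $\Pr(X=k+1)/\Pr(X=k)$ is proportional to $e^t$. At the value belonging to $k$, the quantity
$$
\frac{\det(H-e^tT)}{\det(H+e^tT)}=\langle(-1)^X\rangle
$$
has the sign $(-1)^k$. Hence $\det(H-\lambda T)$ changes sign $N$ times on $\lambda>0$. ∎

For $0<\alpha<N$, let $t_\alpha(x)$ be the unique solution of $F(t,x)=\alpha$. By Lemma 6, it is smooth and strictly decreasing in each $x_i$. It also satisfies $t_\alpha(x+s\mathbf 1)=t_\alpha(x)-s$.

**Lemma 8.** For a Borel set $\mathcal B\subset\mathbb R^N$, let $\mathcal T_i(\alpha,\mathcal B)$ be the set of values taken by $t_\alpha(x)$ when $x_i$ varies subject to $x\in\mathcal B$, the other coordinates being fixed. Under (12),
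$$
\mathbb P(\mathcal B)\le\frac1R\sum_{i=1}^N\mathbb E\operatorname{Leb}\mathcal T_i(\alpha,\mathcal B). \tag{14}
$$

*Proof.* Since $\sum_i|\partial_{x_i}t_\alpha|=1$, we have $\mathbb P(\mathcal B)=\sum_i\mathbb E[1_{\mathcal B}\,|\partial_{x_i}t_\alpha|]$. In the $i$-th term, integrate over $x_i$ first. Bound its density by $1/R$ and change the variable from $x_i$ to $t_\alpha$. ∎

### C. Analysis of the failure probability

**Theorem 3.** Let $H$ be any nonsingular $M$-matrix of order $N\ge2$, and let $D$ be drawn according to (12).

1. The eigenvalues of $DH$ are real, positive and distinct with probability at least
$$
1-\frac{32\pi N(N-1)(N-2)}{R^2}.
$$
2. Let $\delta\ge0$. With probability at least $1-(4+\delta)N(N-1)/R$, the same holds for $D'H$ simultaneously for all diagonal $D'$ with $d_i\le d_i'\le e^\delta d_i$.

*Proof.* 1) Call a nonsingular $M$-matrix *critical at $t$* if its mean and variance satisfy
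$$
\sigma^2+\beta(F)\ge\tfrac12 . \tag{15}
$$
We first show that, for a matrix of order $n$,
$$
\mathbb E\operatorname{Leb}\{t:\text{(15) holds}\}\le16\pi n(n-1)/R . \tag{16}
$$
Fix $t$, and let $s_j=\max_c\sigma_{jc}$, which does not depend on $x_j$. If (15) holds, then $\sigma^2\ge\frac14$, and so $1\le4\sum_j\partial_{x_j}F$. Lemma 6 also gives $\sigma^2\le s_j^2+\frac14$. Hence (15) implies $\operatorname{dist}(F,\mathbb Z+\frac12)\le s_j$ for every $j$.

As $x_j$ varies, $F$ moves monotonically through an interval of length at most 1. The part of this interval within distance $s_j$ of $\mathbb Z+\frac12$ has length at most $2s_j$. Therefore
$$
\mathbb P(\text{critical at }t)
\le4\sum_j\mathbb E\big[\partial_{x_j}F\cdot1_{\{\operatorname{dist}(F,\mathbb Z+1/2)\le s_j\}}\big]
\le\frac8R\sum_j\mathbb E(\sigma_{j0}+\sigma_{j1}).
$$
Integrate over $t$ and apply part 5 of Lemma 6 to the matrices $H^{jc}$. This proves (16).

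Now let $\mathcal B_k$ be the set of $x$ with $\sigma^2(t_k(x),x)\ge\frac12$. By Lemma 7, it suffices to bound $\sum_{k=1}^{N-1}\mathbb P(\mathcal B_k)$.

Take $x\in\mathcal B_k$, $t=t_k(x)$ and any $i$. The numbers $a=k-F_{i0}$ and $b=F_{i1}-k$ are positive, and $a+b\le1$. Thus
$$
ab\le a(1-a)=\beta(F_{i0}),\qquad ab\le b(1-b)=\beta(F_{i1}).
$$
By part 4 of Lemma 6, $\frac12\le\max_c\sigma_{ic}^2+ab$. Consequently, $H^{i0}$ or $H^{i1}$ is critical at $t$.

For fixed $i$, the sets $\mathcal T_i(k,\mathcal B_k)$ are pairwise disjoint, because the open interval $(F_{i0},F_{i1})$ contains at most one integer. We have just shown that their union consists of critical times of $H^{i0}$ or $H^{i1}$. Combining (14) and (16) gives
$$
\sum_k\mathbb P(\mathcal B_k)\le\frac{2N}{R}\cdot\frac{16\pi(N-1)(N-2)}{R}.
$$

2) This time, let $\mathcal B_k=\{x:t_{k+1/2}(x)-t_{k-1/2}(x)\le4+\delta\}$ for $1\le k<N$. Fix $i$, and let $t^*$ be the time at which $F_{i0}=k-\frac12$. It does not depend on $x_i$.

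Since $F_{i0}<F<F_{i0}+1$, we have $t_{k-1/2}<t^*<t_{k+1/2}$. Hence
$$
\mathcal T_i(k-\tfrac12,\mathcal B_k)\subset[t^*-4-\delta,\ t^*].
$$
By (14), $\sum_k\mathbb P(\mathcal B_k)\le(4+\delta)N(N-1)/R$.

Suppose $x$ lies in none of the sets $\mathcal B_k$. Let $x'$ correspond to $D'$, so that $x_i-\delta\le x_i'\le x_i$. Then $t_\alpha(x)\le t_\alpha(x')\le t_\alpha(x)+\delta$ for every $\alpha$. So $F(\cdot,x')$ needs a time longer than 4 to pass from $k-\frac12$ to $k+\frac12$. By the mean value theorem, $\sigma^2<\frac14$ at some point of this passage. There,
$$
\langle(X-k)^2\rangle=\sigma^2+(F-k)^2<\tfrac12 ,
$$
and Lemma 7 applies. ∎

**Remark 3.** By Lemma 3, the choice $R=(32\pi N^3/\eta)^{1/2}$ makes the observer (3), with probability at least $1-\eta$, locally exponentially stable for all $\mu_1,\mu_2,A>0$. The only network information used is an upper bound on $N$. This does not conflict with Theorem 2 or Remark 2, where the graph is chosen after the gains.

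### D. Lower bound analysis

**Theorem 4.** Consider any randomized design of range $R$.

1. Let $N\ge5$, $\delta>0$ and $0<\eta\le\frac18$. If the design is $\delta$-admissible with probability at least $1-\eta$ for each weighted directed ring, then
$$
R\ge\delta\Big(\frac{(N-2)(N-3)}{32\eta}-1\Big).
$$
2. If $N$ is sufficiently large and the design is admissible with probability at least $\frac12$ for each graph in $\mathbb G(N,2)$, then $R\ge c\sqrt N$, where $c>0$ is an absolute constant.

In particular, for each fixed $\delta>0$, Theorem 3 and part 1 give $R^*(N,\delta,\eta)=\Theta(N^2/\eta)$, uniformly for $N\ge5$ and $\eta\le\frac18$.

*Proof.* Rescaling $D$ does not affect admissibility, so assume $0\le\ln d_i\le R$. In each part, we draw the graph at random, independently of $D$. A lower bound on the failure probability that holds for every fixed $D$ then holds for the design on some fixed graph.

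1) Let $a_{10}=a_{1N}=1$, and let $a_{i,i-1}=b_i$ for $i\ge2$. Choose $\ln b_2,\dots,\ln b_{N-1}$ independently and uniformly on $[0,2R]$. Choose $\ln b_N\in\{-1,\,2R+1\}$ by an independent fair coin. With $q_i=d_ih_{ii}$, the eigenvalues of $DH$ are the roots of
$$
f(\lambda)=\prod_{i=1}^N(1-\lambda/q_i)-\tfrac12 .
$$
Divide $[R,2R]$ into $K=\lceil R/\delta\rceil$ equal cells. The numbers $\ln q_2,\dots,\ln q_{N-1}$ are independent, and each falls in a given cell with probability $1/(2K)$. Let $Z$ count the pairs that share a cell. Its mean is $\bar Z=\binom{N-2}{2}/(4K)$.

Two different pairs both share cells with probability at most $2/(4K)^2$. So the second moment of $Z$ is at most $\bar Z+2\bar Z^2$. By the Cauchy–Schwarz inequality, $Z>0$ with probability at least $\bar Z/(1+2\bar Z)$.

Suppose $i$ and $j$ share a cell. Raising one of their gains by a factor of at most $e^\delta$ makes $q_i=q_j=q$. Then
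$$
f(q)=-\tfrac12,\qquad f'(q)=0,\qquad f''(q)=\frac2{q^2}\prod_{l\ne i,j}(1-q/q_l).
$$
The factor with $l=N$ has opposite signs for the two outcomes of the coin. Hence $f''(q)\le0$ for at least one outcome. But a nonconstant real-rooted polynomial satisfies $f'^2-ff''>0$ at every real point that is not a root. For that outcome, $f$ therefore has a nonreal root.

It follows that $\bar Z/(1+2\bar Z)\le2\eta$, and so $\bar Z\le4\eta$. This gives $K\ge(N-2)(N-3)/(32\eta)$, and $R\ge\delta(K-1)$ proves part 1.

2) Divide the followers into $K=\lfloor R/g_*\rfloor+1$ classes, so that gains in one class differ by a factor of at most $e^{g_*}$. Suppose $K\le\sqrt N/10$. Draw $\lfloor N/6\rfloor$ disjoint triples uniformly, one after another, and put a loop on each. Let the remaining followers listen to the leader.

Each triple is drawn from at least $N/2$ unused followers. By convexity, for large $N$ it lies in a single class with conditional probability at least $1/(2K^2)$. By Step 1 in the proof of Theorem 2, such a triple produces a nonreal eigenvalue. The probability that $D$ is admissible is therefore at most
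$$
\exp\big(-\lfloor N/6\rfloor/(2K^2)\big)<\tfrac12 .
$$
This contradiction shows that $K>\sqrt N/10$, which proves part 2. ∎

## V. Numerical example

The network simulated in [1] has four followers and the unit weights
$$
a_{10}=a_{14}=a_{21}=a_{23}=a_{32}=a_{42}=a_{43}=1 .
$$
The gains used there are $D=\operatorname{diag}(1,2,3,4)$, $\mu_1=80$ and $\mu_2=60$. The characteristic polynomial of $DH$ is
$$
(\lambda-6)\big[(\lambda-1)(\lambda-2)(\lambda-8)+8\big],
$$
which has four real roots.

Now let the link from follower 2 to follower 4 fail. Assumption 1 still holds, but the polynomial becomes
$$
(\lambda-1)(\lambda-2)(\lambda-4)(\lambda-6)-24 .
$$
On $[1,6]$, the product is at most $25/4$, so only two roots are real. The other two are approximately $3.13\pm1.40\,\mathrm j$.

By [12], the polynomial (4) is Hurwitz exactly when
$$
\mu_2A^2(\operatorname{Im}\lambda)^2<\mu_1^2|\lambda|^2\operatorname{Re}\lambda .
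$$
After the failure, the observer therefore loses stability once the amplitude of a tone exceeds about 45. In contrast, Theorem 1 shows that $D=\operatorname{diag}(1,2^7,2^{13},2^{18})$ is admissible for this network and for all of its leader-rooted spanning subgraphs.

## VI. Conclusion

The node gains of [1] can be chosen without knowing the graph, but the spread they need is large. For unweighted graphs with in-degree at most $\Delta\ge3$, the optimal deterministic spread is $\Delta^{(1/2+o(1))N^2}$. For weighted graphs with at least three followers, no deterministic choice exists.

Independent random gains work on any given weighted graph, with a failure probability that does not depend on the weights. When a fixed relative gain error must be tolerated, their range is of optimal order.

Two questions are left open. The first is the order of $R^*(N,0,\frac12)$, which lies between $N^{1/2}$ and $N^{3/2}$. The second is how much the spread can be reduced when each follower may inspect its own neighborhood.

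## Appendix A: Proof of Lemma 4

Choose the integer $s$ with $\frac1{2M}<\nu M^{-s}\le\frac12$. Then $1\le s\le J$. Starting from $y_0=(\nu-1)M^{-s}<\frac12$, let $n_j$ be the largest multiple of $\frac12$ with $n_jM^{-j}\le y_{j-1}$, and put $y_j=y_{j-1}-n_jM^{-j}$. By induction,
$$
0\le n_j\le\tfrac12(M-1),\qquad 0\le y_j<\tfrac12M^{-j},\qquad j=1,\dots,J. \tag{A.1}
$$

Divide $\mathcal U$ into rungs $r_1,\dots,r_J$, two sets $\mathcal U_b$ and $\mathcal U_r$ of size $M$, and one further node $h$. The edges are as follows.

- Node $b$ listens to $r_1$.
- Each node of $\mathcal U_b$ listens to $b$, and each node of $\mathcal U_r$ listens to $r_1$.
- Node $h$ listens to $b$ and to $r_1$.
- Rung $r_j$ listens to $\lfloor n_j\rfloor$ nodes of $\mathcal U_b$, to $h$ if $n_j\notin\mathbb Z$, to $r_{j+1}$ if $j<J$, and to $c$ if $j=s$. It also listens to as many nodes of $\mathcal U_r$ as are needed to make its in-degree exactly $M$.

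The last rule is feasible because $\lceil(M-1)/2\rceil+2\le M$ for $M\ge3$.

The path $c,r_s,\dots,r_1,b$ shows that $r_1$ and $b$ are reachable from $c$. So are $\mathcal U_b$, $\mathcal U_r$ and $h$, and then $r_J,r_{J-1},\dots$ in turn. This proves part 1.

Consider the random walk that moves from a node to a uniformly chosen node to which it listens. From any node of $\mathcal U$, it reaches $\{r_1,b,c\}$ within $J+1$ steps. Started at $r_1$, it next visits this set at $b$ with probability $P_b=\sum_jn_jM^{-j}$, and at $c$ with probability $P_c=M^{-s}$. Thus $P_b+P_c=\nu P_c-y_J$, and (A.1) gives
$$
1-M^{1-J}\le\frac{P_b+P_c}{\nu P_c}\le1,\qquad P_b+P_c\ge\frac1{3M}. \tag{A.2}
$$
The walk from $r_1$ leaves $\mathcal U$ through $c$ with probability $p=P_c/(P_b+P_c)$. By (A.2),
$$
|\nu p-1|\le2M^{1-J}. \tag{A.3}
$$
From any starting node, the expected number of steps spent in $\mathcal U$ is at most $(J+1)(1+3M)\le N^2$. All in-degrees are at least 1, so $\|H[\mathcal U]^{-1}\|_\infty\le N^2$.

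For $\lambda=0$, let $u^0$ solve the rows indexed by $\mathcal U$. Its entries are convex combinations of $u_b$ and $u_c$, and $u^0_{r_1}=(1-p)u_b+pu_c$. For general $\lambda$, the solution is
$$
\big(I-\lambda H[\mathcal U]^{-1}T[\mathcal U]\big)^{-1}u^0 .
$$
Put $\chi=|\lambda|N^2/d_{\mathcal U}\le\frac12$. The Neumann series gives
$$
u_{r_1}=(1-p+e)u_b+(p+e')u_c,
$$
where $e$ and $e'$ are analytic in $\lambda$ and have moduli at most $2\chi$.

Row $b$ reads $(1-\lambda\tau_b)u_b=u_{r_1}$. Multiplying it by $\nu$ gives (6), with $\varepsilon=\nu p-1-\nu e$ and $\varepsilon'=\nu p-1+\nu e'$. Now (7) follows from (A.3). ∎

## Appendix B: Proof of Lemma 5

Put $\xi=\rho^{-1/2}$ and $z=1+\xi\zeta$. Equation (8) becomes
$$
(2\xi^2-1-\xi\zeta)\Big(\zeta-\frac{\varepsilon_1}\xi\Big)\Big(\zeta-\frac{\varepsilon_2}\xi\Big)-(1+\varepsilon_3)(1+\varepsilon_4)=0. \tag{B.1}
$$
Without the error terms, the left side is $G_\xi(\zeta)=(2\xi^2-1-\xi\zeta)\zeta^2-1$.

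For every $\xi\in[0,1]$, the polynomial $G_\xi$ has a nonreal root. Indeed, $G_0=-\zeta^2-1$. For $\xi>0$, it is a cubic with critical values
$$
-1\qquad\text{and}\qquad\frac{4(2\xi^2-1)^3}{27\xi^2}-1 .
$$
Both are negative, so there is only one real root, and it is simple. Every root satisfies $|1+\xi\zeta|<3$, because $|(2-\rho z)(1-z)^2|\ge4$ when $|z|\ge3$.

Suppose that no constant $\varepsilon_0$ makes the first assertion true. Then there are instances with no nonreal solution for which $\xi_n\to\xi\in[0,1]$ and $\max_i\sup|\varepsilon_i|/\xi_n\to0$. On a small disc around a nonreal root of $G_\xi$, the left side of (B.1) is defined for large $n$ and converges uniformly to $G_\xi$. Hurwitz's theorem gives a nonreal solution, which is a contradiction.

For $\rho=1$, the unperturbed equation has the roots $z\approx1.877\pm0.745\,\mathrm j$. Since $0.745/1.877>0.39>\tan(\pi/9)$, the same argument proves the second assertion after $\varepsilon_0$ is decreased if necessary. ∎

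## Appendix C: Proof of Lemma 6

Let $p_i=\Pr(i\in\mathcal S)$. Differentiating (13) gives $\partial_tF=\sigma^2$, and shows that $\partial_{x_i}F$ is the covariance of $X$ and $1_{\{i\in\mathcal S\}}$. All sets have positive probability, so $\sigma^2>0$. The empty set dominates as $t\to-\infty$, and the full set dominates as $t\to\infty$. This proves part 1.

Conditioned on $i\in\mathcal S$, the set $\mathcal S\setminus\{i\}$ has the law (13) for $H^{i1}=H[\{i\}^c]$. Let $H^{i0}$ be the Schur complement of $h_{ii}$ in $H$. For $i\notin V$, we have $\det H[V\cup\{i\}]=h_{ii}\det H^{i0}[V]$. So, conditioned on $i\notin\mathcal S$, the set $\mathcal S$ has the law (13) for $H^{i0}$. Lemma 1 completes part 2.

Let $-a^{\mathsf T}$ and $-b$ be row $i$ and column $i$ of $H$ with the diagonal entry removed, so that $a,b\succeq0$. Put $Y=\operatorname{diag}(e^{t+x_j})_{j\ne i}$. For $s\ge0$, define
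$$
Q_s=(H^{i1}+sY)^{-1}\succeq0,\qquad \varphi(s)=h_{ii}-a^{\mathsf T}Q_sb .
$$
By (2) and Schur's formula, the generating function of $X$ is proportional to

- $s\det(H^{i1}+sY)$, given $i\in\mathcal S$;
- $\varphi(s)\det(H^{i1}+sY)$, given $i\notin\mathcal S$.

Taking logarithmic derivatives at $s=1$ yields
$$
F_{i1}-F_{i0}=1-\varphi'(1)/\varphi(1). \tag{C.1}
$$
Moreover,
$$
\varphi(0)=\frac{\det H}{\det H^{i1}}>0,\qquad
\varphi'=a^{\mathsf T}Q_sYQ_sb\ge0,\qquad
\varphi''=-2a^{\mathsf T}Q_sYQ_sYQ_sb\le0 .
$$
Hence $0\le\varphi'(1)\le\varphi(1)-\varphi(0)<\varphi(1)$, and (C.1) lies in $(0,1]$. Also, $F=(1-p_i)F_{i0}+p_iF_{i1}$, and $p_i$ increases strictly from 0 to 1 with $x_i$. This proves part 3.

Let $k=\lfloor F\rfloor$. Since $X$ is an integer, $\langle(X-k)(X-k-1)\rangle\ge0$, which is the lower bound in part 4. The upper bound follows from the law of total variance,
$$
\sigma^2=(1-p_i)\sigma_{i0}^2+p_i\sigma_{i1}^2+(F-F_{i0})(F_{i1}-F).
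$$
Finally, parts 1 and 4 give
$$
\int_{\mathbb R}\sigma\,dt=\int_0^n\frac{dF}{\sigma}\le n\int_0^1\frac{dy}{\sqrt{y(1-y)}}=\pi n ,
$$
which is part 5. ∎
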